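\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf A sharp $\log^* n$ bound on re-initializations for SGD inference under locally ergodic state-dependent Markovian sampling}
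\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under state-dependent Markovian sampling, stochastic gradient descent (SGD) is commonly stabilized by truncations that also return the data chain to its initial state. We determine how many such resets are needed to estimate the equilibrium or the limiting covariance of averaged SGD. We work under the assumptions of Roy and Balasubramanian: strong convexity, and drift, minorization and Lipschitz conditions whose constants are uniform only on compact parameter sets. The learner sees the sampled losses, but not the full state of the chain, and knows no bound on the equilibrium. We prove three lower bounds, which hold for arbitrary procedures already in dimension one. Without resets, no procedure is consistent on this class. With almost surely finitely many resets, the expected error can converge arbitrarily slowly. In particular, the $n^{-1/8}$-type bound stated for the batch-means estimator of truncated SGD does not hold on the whole class. Finally, a procedure with a polynomial rate on every instance must, on some instance, make $\log^*n-O(1)$ resets in $n$ rounds, where $\log^*$ is the iterated logarithm. This count is sharp. In any fixed dimension, a variant of SGD with step-size exponent $a\in(1/2,1)$ and $\log^*n+O(1)$ resets satisfies the usual central limit theorem, and its batch-means estimator has expected error $O(n^{-(1-a)/4})$.
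\end{abstract}

\section{Introduction}\label{sec:intro}

In many learning problems the data respond to the model in use. One then draws the samples from a Markov kernel $P_\theta$ indexed by the deployed parameter $\theta\in\R^d$, and looks for the equilibrium $\theta^*$ solving
\begin{equation}\label{eq:h}
h(\theta):=\E_{x\sim\pi_\theta}[\nabla F(\theta,x)]=0.
\end{equation}
Here $F$ is the loss and $\pi_\theta$ is the stationary law of $P_\theta$. The SGD recursion for \eqref{eq:h} is
\begin{equation}\label{eq:sgd}
x_k\sim P_{\theta_{k-1}}(x_{k-1},\cdot),\qquad \theta_k=\theta_{k-1}-\eta_k\nabla F(\theta_{k-1},x_k).
\end{equation}
Once it is suitably stabilized, the average $\bar\theta_n=n^{-1}\sum_{k\le n}\theta_k$ satisfies
\begin{equation}\label{eq:clt}
\sqrt n(\bar\theta_n-\theta^*)\overset{d}{\to}N(0,\Sigma),\qquad \Sigma=A^{-1}SA^{-\top},
\end{equation}
where $A$ is the Jacobian of $h$ at $\theta^*$ and $S$ is the long-run covariance of $\nabla F(\theta^*,x_k)$ under $P_{\theta^*}$ \citep{PJ,Liang,Fort}.

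To turn \eqref{eq:clt} into confidence intervals one has to estimate $\Sigma$. Fix batch starts $1=a_1<a_2<\cdots$, and put $t_i=\max\{a_j:a_j\le i\}$ and $l_i=i-t_i+1$. The online batch-means estimator of \citet{ZCW} is
\begin{equation}\label{eq:bm}
\hat\Sigma^{\rm BM}_n=\frac{\sum_{i=1}^nY_iY_i^\top}{\sum_{i=1}^nl_i},\qquad Y_i=\sum_{k=t_i}^i(\theta_k-\bar\theta_n).
\end{equation}
\citet{RB} study \eqref{eq:bm} under state-dependent sampling. For $\eta_k\asymp k^{-a}$ they state an expected error of order $n^{-(1-a)/4}$, which approaches $n^{-1/8}$ as $a\downarrow1/2$.

Their algorithm is a truncated form of \eqref{eq:sgd}. Whenever the iterate leaves the current truncation set or moves too far in one step, the set is enlarged and both the iterate \emph{and the data chain} are re-initialized. Restarting the iterate is free. Restarting the data may be expensive or impossible, so one would like to do without it. This leads to our question:
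\begin{quote}
How many times must the data chain be re-initialized in order to estimate $\theta^*$ or $\Sigma$ at a polynomial rate?
\end{quote}
Under the assumptions of \citet{RB}, and for a learner who observes the sampled losses, the answer is $\log^*n+O(1)$ times in $n$ rounds. Here $\log^*n$ is the number of times the logarithm must be applied to $n$ to reach a value at most one.

\subsection{SGD under Markovian Sampling}\label{sec:model}

An \emph{instance} consists of a state space, an initial state $x_0$, kernels $(P_\theta)_{\theta\in\R^d}$ and a loss $F$. It is \emph{admissible} if it satisfies Assumptions~\ref{as:convex}--\ref{as:chain} below. It is \emph{memoryless} if $P_\theta(x,\cdot)$ does not depend on $x$.

A \emph{procedure} interacts with an unknown instance. In round $k$ it uses its past observations and an independent random seed to choose a parameter $\theta_{k-1}$ and to decide whether to \emph{reset}. The next state is drawn from $P_{\theta_{k-1}}(x_0,\cdot)$ if it resets, and from $P_{\theta_{k-1}}(x_{k-1},\cdot)$ otherwise. The procedure observes the whole function $F(\cdot,x_k)$ and reports estimates $\hat\theta_k$ and $\hat\Sigma_k$. There is no limit on its memory or computation. We write $\cT_n$ for the number of resets in the first $n$ rounds. The algorithm of \citet{RB} returns the chain to $x_1$ rather than $x_0$, and our lower bounds hold under either convention.

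Our upper bound is attained by Algorithm~\ref{alg}, which uses only $\nabla F(\theta_{k-1},x_k)$. In it, $\Pi_{\mathcal B}$ is the projection on $\mathcal B$ and $[w]_L=w\min\{1,L/\norm w\}$.

\begin{algorithm}[t]
\caption{SGD with scheduled resets}\label{alg}
\textbf{Input:} $\eta_k=\eta k^{-a}$ with $\eta>0$, $a\in(1/2,1)$. Set $\tau_1=3$ and $\tau_{j+1}=\max\{2\tau_j,\lceil\exp(\tau_j^{1/8})\rceil\}$. Deploy $0$ in rounds $1,2,3$.
\begin{algorithmic}[1]
\For{epoch $j=1,2,\dots$, consisting of rounds $\tau_j+1,\dots,\tau_{j+1}$}
\State \textbf{Reset} in the first round. Set $\epsilon=1/\log\tau_j$ and $B=\lceil\tau_j^{1/4}\rceil$.
\State \textbf{Search} during the first $\lfloor\tau_j^{3/4}\rfloor$ rounds. Go through $\epsilon\mathbb Z^d$ in order of increasing norm, and deploy each point for $B$ blocks of $B$ rounds. Accept a point if more than half of its block averages of the gradient have norm at most $\sqrt\epsilon$. Call the first accepted point $z_j$ and keep it deployed for the rest of the phase. If no point is accepted, set $z_j=0$.
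\State \textbf{Run} during the remaining rounds, re-indexed by $k=1,2,\dots$. With $\mathcal B$ the closed unit ball around $\theta_0=z_j$, iterate
\begin{equation}\label{eq:run}
\theta_k=\Pi_{\mathcal B}\big(\theta_{k-1}-\eta_k[\nabla F(\theta_{k-1},x_k)]_{\eta_k^{-3/4}}\big).
\end{equation}
\EndFor
\end{algorithmic}
\textbf{Output} at a time $n$ in epoch $j\ge2$: $\hat\theta_n$ is the average of the iterates produced so far in runs $j-1$ and $j$. $\hat\Sigma_n$ is \eqref{eq:bm} for the longer of these two runs, with $a_i=\lfloor i^{2/(1-a)}\rfloor$.
\end{algorithm}

\subsection{Motivating Application}

In strategic classification with gradually adapting clients \citep{Perdomo,LiWai}, the state of the chain describes a whole population, and the lender sees one sampled client at a time. A reset amounts to making the population forget every classifier that it has faced. The natural substitute is to return to a familiar classifier and wait. The difficulty is that the lender does not know how long to wait, because an extreme classifier may have a long-lasting effect. Our lower bounds show that the usual local ergodicity assumptions do not suffice to resolve this difficulty.

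\subsection{Our Contributions}

\noindent\textbf{Informal Statement.} \textit{Consider the admissible instances and the procedures of Section~\ref{sec:model}, and let the target be either $\theta^*$ or $\Sigma$. Already for $d=1$:
\begin{enumerate}
\item[(i)] A procedure that never resets is inconsistent on some instance.
\item[(ii)] If a procedure resets finitely often almost surely, then no sequence tending to zero bounds the order of its expected error on all instances.
\item[(iii)] If a procedure has a polynomial rate in expectation on every instance, then on some instance $\cT_n\ge\log^*n-O(1)$ almost surely.
\end{enumerate}
Conversely, for every fixed $d$, Algorithm~\ref{alg} has $\cT_n\le\log^*n+O(1)$, satisfies \eqref{eq:clt}, and has $\E\norm{\hat\Sigma_n-\Sigma}=O(n^{-(1-a)/4})$ on every instance.}

\medskip
Part (ii) applies to truncated SGD. Hence Theorem~2.1 of \citet{RB} cannot hold for all admissible instances as stated, whatever estimator replaces \eqref{eq:bm}. Algorithm~\ref{alg} recovers their rate in $n$ under their assumptions, with the smallest possible number of resets up to an additive constant. The proofs rest on three observations.
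\begin{itemize}
\item A geometrically ergodic chain can imitate another instance for $s$ rounds with probability $e^{-O(s)}$. Suppose the imitation leads the learner to deploy a distant parameter. The chain can then enter a state from which it continues the imitation for an arbitrarily long time at no further cost.
\item A learner with a polynomial rate must keep returning to the distant parameter when the imitated instance is the true one. A Baire category argument shows that, for suitable instances, a return follows time $s$ within $s^{O(1)}$ rounds. So a reset at time $s$ must be followed by another before time $\exp(s^{O(1)})$.
\item A search lasting at most $s$ rounds locates $\theta^*$ to constant accuracy with failure probability $\exp(-s^{\Omega(1)})$, although the gradients may have only eight moments. Exponentially long epochs are therefore affordable.
\end{itemize}

\subsection{Prior works on inference for SGD}

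Batch-means estimators for i.i.d.\ data are due to \citet{Chen} and \citet{ZCW}. In that setting, \citet{Wei} obtain the rate $n^{-(1-a)/2}\sqrt{\log n}$ by bias reduction. \citet{NiHuo} give upper and lower bounds of order $n^{-(1-a)/2}$ for estimators that see only the trajectory, and \citet{BNS} combine such a lower bound with one for the Gaussian approximation. These works concern the best exponent. Our lower bounds apply to every positive exponent, and to procedures that choose their own deployments.

Truncation at randomly varying bounds goes back to \citet{CGG}. \citet{AMP} developed it for controlled Markov chains, with re-initialization of the data, and showed that the number of truncations has exponential tails. The corresponding central limit theorems are in \citet{Liang} and \citet{Fort}. The work closest to our question is \citet{AV}. They replace re-initialization by expanding projections, given quantitative control of how the ergodicity constants deteriorate. Theorem~\ref{th:zero} shows that no reset-free method can do entirely without further information. \citet{Borkar} exhibit a particular recursion with geometrically ergodic noise that converges but has unbounded second moments. We know of no earlier lower bound in this setting on the number of resets used by an arbitrary procedure.

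Several of our tools are borrowed. Building a bad process in stages against a given estimator is classical \citep{Devroye,AN}. Resets and irrecoverable states have been studied in reinforcement learning \citep{EKM,RH}, and an iterated logarithm appears for a different problem in the theory of limited adaptivity \citep{AAAK}. The majority vote in our search is the median-of-means device \citep{NY}. The analysis of one run follows the Poisson equation method of \citet{BMP} and the batch-means decompositions of \citet{ZCW} and \citet{RB}.

\section{Main Results}\label{sec:main}

The following are Assumptions~2.1--2.3 of \citet{RB}, whose $\nabla f$ is our $h$. We fix $\alpha_0\ge8$ throughout. For a function $W\ge1$ on the state space, let $\norm g_W=\sup_x\norm{g(x)}/W(x)$.

\begin{assumption}\label{as:convex}
$h$ is the gradient of a continuously differentiable, $\mu$-strongly convex function, for some $\mu>0$.
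\end{assumption}

\begin{assumption}\label{as:lin}
There are a positive definite $A$ and a constant $c$ such that $\norm{h(\theta)-A(\theta-\theta^*)}\le c\norm{\theta-\theta^*}^2$ in a neighborhood of $\theta^*$.
\end{assumption}

\begin{assumption}\label{as:chain}
Each $P_\theta$ is irreducible and aperiodic in the sense of \citet{MT}. There is a finite function $V\ge1$ with the following property. For every compact $\mathcal K\subset\R^d$ there are a set $\mathsf C$, an integer $l$, a probability measure $\nu$ and positive constants $\lambda<1,b,\kappa,\delta,c$ such that, for $\theta,\theta'\in\mathcal K$:
\begin{enumerate}
\item[(a)] $P_\theta^lV^{\alpha_0}\le\lambda V^{\alpha_0}+b\one_{\mathsf C}$, $\;P_\theta V^{\alpha_0}\le\kappa V^{\alpha_0}$, and $P^l_\theta(x,\cdot)\ge\delta\nu$ for $x\in\mathsf C$;
\item[(b)] $\norm{\nabla F(\theta,\cdot)}_V\le c$ and $\norm{\nabla F(\theta,\cdot)-\nabla F(\theta',\cdot)}_V\le c\norm{\theta-\theta'}$;
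\item[(c)] $\norm{P_\theta g-P_{\theta'}g}_W\le c\norm g_W\norm{\theta-\theta'}$ for $W\in\{V,V^{\alpha_0}\}$ and all $g$.
\end{enumerate}
\end{assumption}

\begin{remark}[On Assumption~\ref{as:chain}]
The constants may depend on $\mathcal K$ in an arbitrary way. This is what we mean by \emph{locally} ergodic, and it is the generality for which truncation with re-initialization was designed.
\end{remark}

In the lower bounds, $\psi$ stands for either $\theta^*$ or $\Sigma$, and $\hat\psi_n$ is the corresponding estimate. We use the bounded risk
\[
\cR_n=\E\min\{1,|\hat\psi_n-\psi|\}.
\]
It tends to zero exactly when $\hat\psi_n$ is consistent, and it is a lower bound for the expected error.

\begin{theorem}[No resets]\label{th:zero}
Let $d=1$. For every procedure that never resets, there is an admissible instance on which $\cR_n\not\to0$.
\end{theorem}

\begin{theorem}[Finitely many resets]\label{th:finite}
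Let $d=1$. Suppose that a procedure resets finitely often, almost surely, on every memoryless admissible instance. Then for every positive sequence $r_n\to0$ there is an admissible instance on which $\limsup_n\cR_n/r_n=\infty$.
\end{theorem}

\begin{corollary}\label{cor}
Let $d=1$, and run Algorithm~1 of \citet{RB} with any fixed tuning allowed by their Assumption~2.4. For any estimator $\hat\Sigma_n$ computed from the observations and any positive $r_n\to0$, there is an admissible instance on which $\E|\hat\Sigma_n-\Sigma|$ is not $O(r_n)$.
\end{corollary}

\begin{proof}
Under these assumptions the algorithm truncates finitely often almost surely (\citealp{Liang}; Lemma~1.1 in \citealp{RB}). Apply Theorem~\ref{th:finite}.
\end{proof}

\begin{remark}
The analysis of \citet{RB} assumes, as being without loss of generality, that no truncation occurs and that the iterates stay in one compact set. Corollary~\ref{cor} shows that this reduction does not preserve bounds in expectation. It does not contradict the central limit theorem, or rates stated in probability.
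\end{remark}

\begin{theorem}[Resets needed for a polynomial rate]\label{th:star}
Let $d=1$. Suppose that on every admissible instance a procedure satisfies $\cR_n\le Cn^{-c}$, where $C,c>0$ may depend on the instance. Then there is a memoryless admissible instance on which, almost surely,
\[
\inf_n\,(\cT_n-\log^*n)>-\infty .
\]
\end{theorem}

\begin{remark}
Resets have no effect on a memoryless instance, but the procedure has to make them anyway. All instances in the three proofs have the loss $\frac12(\theta-y)^2$ and satisfy Assumption~\ref{as:convex} with $\mu=1/2$. Knowing the loss or $\mu$ therefore does not help.
\end{remark}

\begin{theorem}[Matching upper bound]\label{th:upper}
Let $d\ge1$, $a\in(1/2,1)$ and $\eta>0$. Algorithm~\ref{alg} has $\cT_n\le\log^*n+O(1)$. On every admissible instance,
\[
\sqrt n(\hat\theta_n-\theta^*)\overset{d}{\to}N(0,\Sigma),\qquad
n\,\E\norm{\hat\theta_n-\theta^*}^2\to\operatorname{tr}\Sigma,\qquad
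\E\norm{\hat\Sigma_n-\Sigma}=O\big(n^{-(1-a)/4}\big).
\]
The constant in the last bound depends on the instance, and in particular on $d$.
\end{theorem}

\begin{remark}
If a ball containing $\theta^*$ in its interior is known, a single run of \eqref{eq:run} on that ball attains these rates without resets (Proposition~\ref{pr:run}). The resets are thus the price of not knowing where $\theta^*$ lies.
\end{remark}

\section{Examples}\label{sec:examples}

All our hard instances have the following form. The state is $x=(\omega,y)$, where $\omega$ is a \emph{label} from a countable set $\Omega$ and $y\in\R$. The loss is $\frac12(\theta-y)^2$, so a procedure observes exactly $y$. One transition draws
\[
\omega'\sim Q_\theta(\omega,\cdot),\qquad\text{and then}\qquad y'\sim N(m_{\omega'}(\theta),1).
\]
The \emph{response} $m_\omega$ is either zero or one of the functions
\[
m_{q,v}(\theta)=q+v\min\{(\theta-q+1)_+,3\},\qquad q\in\{1,2,\dots\},\quad v\in[\tfrac14,\tfrac12].
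\]
Note that $m_{q,v}(\theta)$ depends on $v$ only when $\theta>q-1$. We also use the ramp $\chi_q(\theta)=\min\{(\theta-q+2)_+,1\}$, which is $0$ for $\theta\le q-2$ and $1$ for $\theta\ge q-1$.

\begin{lemma}\label{lm:adm}
Suppose that $\Omega$ has an absorbing label $\circ$. Suppose also that some $U:\Omega\to[1,\infty)$ has finite sublevel sets and satisfies $\sup_\theta m_\omega(\theta)^{\alpha_0}\le CU(\omega)$. Assume that for each $R>0$ the following hold for $\theta\in[-R,R]$:
\begin{enumerate}
\item[(i)] $Q_\theta U\le U/2+b_R$ for a constant $b_R$;
\item[(ii)] each $Q_\theta(\omega,\omega')$ is $1$-Lipschitz in $\theta$, and for $\omega'$ outside a finite set $\Omega_R$, neither $Q_\theta(\cdot,\omega')$ nor $m_{\omega'}(\theta)$ depends on $\theta$;
\item[(iii)] for each $\omega$ there is an $l$ with $\inf_\theta Q^l_\theta(\omega,\circ)>0$.
\end{enumerate}
Then the instance is admissible with $\mu=1/2$. If $m_\circ=0$, then $(\theta^*,\Sigma)=(0,1)$. If $m_\circ=m_{q,v}$, then
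\begin{equation}\label{eq:targets}
\theta^*=q-1+\frac1{1-v},\qquad \Sigma=\frac1{(1-v)^2}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $c_1\ge1$ such that $\E[|y'|^{\alpha_0}\mid\omega']\le c_1U(\omega')$ for all $\theta$ and $\omega'$. Put $W=2c_1U(\omega)+|y|^{\alpha_0}$ and $V=W^{1/\alpha_0}$. By (i),
\[
P_\theta W\le3c_1Q_\theta U\le\tfrac34W+b',\qquad b'=3c_1b_R.
\]
Thus $P_\theta W\le(1+b')W$. Also, for every $l\ge1$,
\[
P_\theta^lW\le\tfrac34W+4b'\le\tfrac78W+4b'\one_{\mathsf C},\qquad \mathsf C=\{W\le32b'\}.
\]
The set $\mathsf C$ involves finitely many labels. Since $\circ$ is absorbing and $m_\circ$ is bounded, (iii) gives $l$ and $\delta>0$ such that $P_\theta^l(x,\cdot)\ge\delta\nu$ on $\mathsf C$, where $\nu$ is uniform on $\{\circ\}\times[0,1]$. This proves Assumption~\ref{as:chain}(a). Irreducibility and aperiodicity follow from (iii) in the same way. Part (b) holds because $V\ge\max\{1,|y|\}$.

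By (ii), $P_\theta(x,\cdot)-P_{\theta'}(x,\cdot)$ is carried by $\Omega_R\times\R$. On each of these finitely many lines it is a difference of two weighted Gaussian densities, whose weights and means are bounded and Lipschitz in $\theta$. Hence $\int W\,d|P_\theta(x,\cdot)-P_{\theta'}(x,\cdot)|\le C_R|\theta-\theta'|$. As $1\le V\le W$, part (c) follows.

Finally, $\pi_\theta=\delta_\circ\otimes N(m_\circ(\theta),1)$, so $h(\theta)=\theta-m_\circ(\theta)$ and $S=1$. This $h$ is continuous and piecewise linear, with slopes at least $1/2$. It is linear within distance one of its zero, with slope $1$ if $m_\circ=0$ and slope $1-v$ otherwise.
\end{proof}

Let $\psi_q(v)$ be the value of the target in \eqref{eq:targets}, and let $\psi_0\in\{0,1\}$ be its value when $m_\circ=0$. For either target,
\begin{equation}\label{eq:sep}
|\psi_q(v)-\psi_q(v')|\ge|v-v'|,\qquad |\psi_q(v)-\psi_0|>1/2 .
\end{equation}

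\begin{example}[Memoryless instances]\label{ex:J}
The instance $J_{q,v}$ has the single label $\circ$, with response $m_{q,v}$. Lemma~\ref{lm:adm} applies with $U\equiv1$, as it does whenever $\Omega$ is finite and (ii) and (iii) hold.
\end{example}

\begin{example}[Traps]\label{ex:trap}
Fix $v_q\in[\frac14,\frac12]$ and integers $L_q\ge1$ for $q\ge1$. The labels are an initial label $\star$ and an absorbing label $\circ$, both with response zero, and the pairs $(q,j)$ with $0\le j\le L_q$. We say that $(q,j)$ has \emph{level} $q$, and give it the response $m_{q,v_q}$. The transitions are as follows.
\begin{itemize}
\item From $(q,0)$, move to $(q,L_q)$ with probability $\chi_q(\theta)$. Otherwise stay or move to $\circ$, with equal probabilities.
\item From $(q,j)$ with $j\ge2$, move to $(q,j-1)$. From $(q,1)$, move to $\circ$.
\item From $\star$, draw $q$ with probability $2^{-q}$, and move as from $(q,0)$.
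\end{itemize}
Take $U(\star)=U(\circ)=1$ and $U(q,j)=2^jq^{\alpha_0}$. For $|\theta|\le R$ and $q\ge R+2$ we have $\chi_q(\theta)=0$, so $Q_\theta U\le U/2+1$ at level $q$. Only finitely many other labels remain, and $Q_\theta U(\star)$ is bounded because $\sum_q2^{-q}q^{\alpha_0}<\infty$. This gives (i). In (ii) take $\Omega_R$ to consist of $\circ$ and the labels of level less than $R+2$. Condition (iii) holds because $Q_\theta^{L_q+1}((q,0),\circ)\ge1/2$. So the instance is admissible with target $\psi_0$, \emph{for every choice of the lengths $L_q$}.
\end{example}

\begin{example}[A ladder]\label{ex:ladder}
Fix integers $0=T_0<T_1<\cdots$, and call $\{T_{q-1}+1,\dots,T_q\}$ \emph{stage} $q$. The labels are $\circ$, the initial label $(0,1)$, and pairs $(k,b)$ with a clock $k\ge1$ and a flag $b\in\{0,1\}$. The first two have response zero. If $k$ is in stage $q$, then $(k,b)$ has response $m_{q,1/2}$.

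To move from $(k-1,b)$, with $k$ in stage $q$, draw $b'\sim{\rm Bernoulli}(\chi_q(\theta))$.
\begin{itemize}
\item If $k$ is not the first element of its stage, move to $(k,\max\{b,b'\})$.
\item If it is, move to $(k,b')$ when $b=1$, and to $\circ$ when $b=0$.
\end{itemize}
Take $U(\circ)=U(0,1)=1$ and $U(k,b)=(q+b)^{\alpha_0}2^{T_{q+b}-k}$ for $k$ in stage $q$. For $|\theta|\le R$, no flag can be raised in a stage $q\ge R+2$. From those stages every transition halves $U$ or leads to $\circ$. This gives (i), and (ii) holds as before. Absorption occurs within a deterministic time from each label, which gives (iii). So the ladder is admissible with target $\psi_0$, for every choice of the $T_q$.
\end{example}

In Examples~\ref{ex:trap} and~\ref{ex:ladder}, the data under any fixed $\theta$ are eventually i.i.d.\ $N(0,1)$. The stationary problem is simply to estimate a normal mean.

\section{Conclusion and Future Work}

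Under local ergodicity, and for a learner who sees the sampled losses, resets cannot be eliminated. Finitely many give no rate in expectation, and $\log^*n+O(1)$ are necessary and sufficient for polynomial rates.

Our results have three limitations. The lower bounds use a part of the state that the loss does not reveal, and we do not treat fully observed chains. The ergodicity constants of the hard instances may grow very quickly with $|\theta|$, so the lower bounds do not apply to classes with a known growth bound. Finally, the lattice search has a cost exponential in $d$, and Algorithm~\ref{alg} is meant to establish sharpness rather than for practical use. It would be useful to attain the same number of resets with polynomial dependence on the dimension.

\appendix

\section{Auxiliary results from literature}

The two lemmas in this section are used only for Theorem~\ref{th:upper}.

\begin{lemma}[\citealp[Section~6]{AMP}; \citealp[Lemma~A.1]{Liang}]\label{lm:poisson}
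Let Assumption~\ref{as:chain} hold and let $\mathcal K$ be compact. There are $C$ and $\rho<1$ such that, for $\theta,\theta'\in\mathcal K$, $p\in\{1,2,\alpha_0\}$ and $|\phi|\le V^p$,
\[
\pi_\theta V^p\le C,\qquad |P_\theta^j\phi-\pi_\theta\phi|\le C\rho^jV^p,\qquad |P_\theta\phi-P_{\theta'}\phi|\le C\norm{\theta-\theta'}V^p.
\]
The functions $u_\theta=\sum_{j\ge0}(P_\theta^j\nabla F(\theta,\cdot)-h(\theta))$ and $g_\theta=P_\theta u_\theta$ satisfy $u_\theta-g_\theta=\nabla F(\theta,\cdot)-h(\theta)$. They are bounded and Lipschitz on $\mathcal K$ in the norm $\norm\cdot_V$, and $h$ is Lipschitz on $\mathcal K$.
\end{lemma}

We indicate why the intermediate power $p=2$ is covered. Jensen's inequality transfers the drift condition to $V^p$, so each $P_\theta$ is $V^p$-uniformly ergodic \citep[Chapter~16]{MT}. H\"older's inequality interpolates between the two bounds in Assumption~\ref{as:chain}(c). Continuity in $\theta$ and compactness then make the ergodicity constants uniform.

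Put $\Gamma_\theta=P_\theta(u_\theta u_\theta^\top)-g_\theta g_\theta^\top$. By Lemma~\ref{lm:poisson}, it is bounded and Lipschitz on $\mathcal K$ in $\norm\cdot_{V^2}$. The usual formula for the long-run covariance is $S=\pi_{\theta^*}\Gamma_{\theta^*}$.

\begin{lemma}[cf.\ \citealp{AMP}]\label{lm:V}
Let Assumption~\ref{as:chain} hold. Suppose there are no resets, $\theta_k\in\mathcal K$, and $\norm{\theta_k-\theta_{k-1}}\le d_k$ for a deterministic sequence $d_k\downarrow0$. Then $\sup_k\E V^{\alpha_0}(x_k)\le C\,\E V^{\alpha_0}(x_0)$.
\end{lemma}

\begin{proof}
Let $W=V^{\alpha_0}$, and let $\mathcal F_k$ be the history up to $(\theta_k,x_k)$. Replacing the kernels one at a time gives
\[
\E[W(x_{k+l})\mid\mathcal F_k]=P^l_{\theta_k}W(x_k)+\sum_{j=0}^{l-1}\E\big[(P_{\theta_{k+j}}-P_{\theta_k})P_{\theta_k}^{l-1-j}W(x_{k+j})\mid\mathcal F_k\big].
\]
The right side is at most $(\lambda+Cd_k)W(x_k)+b$, and $\lambda+Cd_k<1$ for large $k$. The finitely many earlier steps are handled by $P_\theta W\le\kappa W$.
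\end{proof}

\section{Proof details for Theorems~\ref{th:zero}, \ref{th:finite} and \ref{th:star}}

Fix a procedure. We write $\PP_{q,v}$ for the law of its seed and observations on $J_{q,v}$. Call round $k$ a \emph{$q$-visit} if $\theta_{k-1}>q-1$. Let $N_{s,n}$ be the event that there is no $q$-visit in rounds $s+1,\dots,n$. Given the seed, the first $n$ observations have density
\begin{equation}\label{eq:density}
\prod_{k=1}^n\varphi\big(y_k-m_{q,v}(\theta_{k-1})\big),
\end{equation}
where $\varphi$ is the standard normal density and $\theta_{k-1}$ is a function of $y_1,\dots,y_{k-1}$. Only the factors belonging to $q$-visits depend on $v$. So on $N_{s,n}$, the likelihood ratio between two values of $v$ for $n$ rounds equals that for $s$ rounds.

\subsection{An accurate procedure must return}

\begin{lemma}\label{lm:visit}
If the procedure is consistent on $J_{q,1/2}$ and $J_{q,1/4}$, then it makes infinitely many $q$-visits, $\PP_{q,1/2}$-almost surely. The same holds if, in a fixed number of initial rounds, the response in both instances is replaced by common functions that do not depend on $v$.
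\end{lemma}

\begin{proof}
Let $\Lambda_s>0$ be the likelihood ratio of $v=1/4$ against $v=1/2$ for $s$ rounds. Let $G_n=\{|\hat\psi_n-\psi_q(1/2)|\le1/10\}$. Then
\[
\PP_{q,1/4}(G_n)\ge\E_{q,1/2}[\Lambda_s\one_{N_{s,n}}\one_{G_n}]\ge\E_{q,1/2}[\Lambda_s\one_{N_{s,\infty}}\one_{G_n}].
\]
By consistency and \eqref{eq:sep}, the left side tends to $0$ and the right side tends to $\E_{q,1/2}[\Lambda_s\one_{N_{s,\infty}}]$. Hence $N_{s,\infty}$ is a null event for every $s$. Factors that do not depend on $v$ cancel from $\Lambda_s$, which gives the second claim.
\end{proof}

\begin{lemma}\label{lm:fast}
Fix $q$. Suppose that on each $J_{q,v}$ we have $\cR_n\le Cn^{-c}$ for some $C,c>0$ depending on $v$. Then there are $v_q$ and an integer $D\ge1$ such that, $\PP_{q,v_q}$-almost surely, the interval $(s,s^{3D}]$ contains a $q$-visit for all large integers $s$.
\end{lemma}

\begin{proof}
By \eqref{eq:density} and Fatou's lemma, the risk $\cR_n(v)$ on $J_{q,v}$ is lower semicontinuous in $v$. So the sets
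\[
\{v:\cR_n(v)\le Dn^{-1/D}\text{ for all }n\},\qquad D=1,2,\dots,
\]
are closed, and they cover $[\frac14,\frac12]$. By Baire's theorem one of them contains an open interval. Fix this $D$ and a point $v=v_q$ of the interval.

Let $\delta=s^{-1/2}$, $v'=v+\delta$ and $n=s^{3D}$, with $s$ so large that $v'$ is in the interval. Markov's inequality gives
\begin{equation}\label{eq:markov}
\PP_{q,w}\big(|\hat\psi_n-\psi_q(w)|\ge\delta/2\big)\le2Ds^{-5/2},\qquad w\in\{v,v'\}.
\end{equation}
Let $\Lambda_s$ be the likelihood ratio of $v$ against $v'$ for $s$ rounds. The two responses differ by at most $3\delta$. Conditioning one round at a time therefore gives $\E_{q,v'}\Lambda_s^2\le e^{9\delta^2s}=e^9$.

Put $G=N_{s,n}\cap\{|\hat\psi_n-\psi_q(v)|<\delta/2\}$. On $G$ we have $|\hat\psi_n-\psi_q(v')|\ge\delta/2$ by \eqref{eq:sep}. The Cauchy--Schwarz inequality and \eqref{eq:markov} give
\[
\PP_{q,v}(G)=\E_{q,v'}[\Lambda_s\one_G]\le e^{9/2}(2D)^{1/2}s^{-5/4}.
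\]
Using \eqref{eq:markov} once more, $\PP_{q,v}(N_{s,s^{3D}})=O(s^{-5/4})$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\subsection{A return without a later reset can be trapped}

For $s\le n$, let $E_{s,n}$ be the event that some round $k\le s$ is a $q$-visit and there is no reset in rounds $k+1,\dots,n$. Put
\[
G^q_{s,n}=E_{s,n}\cap\{|\hat\psi_n-\psi_q(v_q)|\le1/4\}.
\]

\begin{lemma}\label{lm:trap}
On the instance of Example~\ref{ex:trap}, for all $q$ and all $s\le n\le L_q$,
\[
\cR_n\ge\tfrac14\,2^{-(q+1)s}\,\PP_{q,v_q}(G^q_{s,n}).
\]
\end{lemma}

\begin{proof}
Fix the seed and $y_1,\dots,y_n$. These determine all deployments and resets. The density of the observations on the trap instance is a sum over label paths. Keep only the paths with $\omega_1,\dots,\omega_n$ at level $q$. For each of them the Gaussian factor equals \eqref{eq:density} with $v=v_q$. So the density is at least \eqref{eq:density} times the probability $p$ that the label chain, driven by these deployments and resets, is at level $q$ in all $n$ rounds.

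Suppose that $E_{s,n}$ holds, with the $q$-visit in round $k\le s$. Since $n\le L_q$, no countdown at level $q$ can expire within $n$ rounds. A step from $\star$ or from level $q$ therefore ends at level $q$ with probability at least $2^{-q-1}$. In round $k$ we have $\chi_q(\theta_{k-1})=1$. So if $\omega_k$ is at level $q$, it is a countdown label $(q,j)$ with $j\ge1$. As no reset follows, the chain then stays at level $q$ through round $n$. Hence $p\ge2^{-(q+1)s}$. If resets lead to $x_1$ instead of $x_0$, they lead to a label of level $q$ on the paths that we kept, and the same bound holds.

It follows that $G^q_{s,n}$ has probability at least $2^{-(q+1)s}\PP_{q,v_q}(G^q_{s,n})$ on the trap instance. On this event $|\hat\psi_n-\psi_0|>1/4$ by \eqref{eq:sep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
We may assume consistency on every $J_{q,v}$, since otherwise the claim is immediate. Take $v_q=1/2$. Almost surely under $\PP_{q,1/2}$, there are finitely many resets and, by Lemma~\ref{lm:visit}, infinitely many $q$-visits. So there is an $s_q$ with $\PP_{q,1/2}(\bigcap_{n\ge s_q}E_{s_q,n})\ge3/4$. By consistency, $\PP_{q,1/2}(G^q_{s_q,n})\ge1/2$ for all large $n$.

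Choose such an $n=n_q\ge q$ that also satisfies $r_{n_q}\le2^{-(q+1)s_q}/q$, and set $L_q=n_q$. On the resulting trap instance, Lemma~\ref{lm:trap} gives $\cR_{n_q}\ge q\,r_{n_q}/8$ for every $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:star}]
For each $q$ take $v_q$ and $D$ from Lemma~\ref{lm:fast}, and put $\gamma_q=1/(6D)$. Call $q$ \emph{bad} if, with positive $\PP_{q,v_q}$-probability, there are infinitely many integers $i$ such that $(i^{\gamma_q},2^i]$ contains no reset.

\medskip\noindent\textbf{Only finitely many $q$ are bad.} Let $q$ be bad. Apply Lemma~\ref{lm:fast} with $s=\lfloor i^{\gamma_q}\rfloor$. Almost surely, for all large $i$, there is a $q$-visit in $(i^{\gamma_q},\sqrt i\,]$. The polynomial rate and the Borel--Cantelli lemma also give $|\hat\psi_{2^i}-\psi_q(v_q)|\le1/4$ for all large $i$, almost surely.

Hence, with positive probability, infinitely many of the events $G^q_{\lfloor\sqrt i\rfloor,2^i}$ occur. Their probabilities cannot be summable. So there is an $i_q\ge q^4$ for which this event has probability at least $i_q^{-2}$. Set $L_q=2^{i_q}$ for bad $q$, and $L_q=1$ for all other $q$. On the resulting trap instance, Lemma~\ref{lm:trap} gives, for each bad $q$ and $n=2^{i_q}$,
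\[
\cR_n\ge\tfrac14\,i_q^{-2}\,2^{-(q+1)\sqrt{i_q}}\ge\tfrac14\,i_q^{-2}\,2^{-2i_q^{3/4}}.
\]
If infinitely many $q$ were bad, we would have $\cR_n\ge n^{-o(1)}$ along a subsequence. This contradicts the hypothesis, because the trap instance is admissible.

\medskip\noindent\textbf{Counting the resets.} Fix a $q$ that is not bad, write $\gamma=\gamma_q$, and work on $J_{q,v_q}$. Almost surely, $(i^\gamma,2^i]$ contains a reset for all large $i$. So there are infinitely many reset times $\sigma_1<\sigma_2<\cdots$. Taking $i=\lceil\sigma_j^{1/\gamma}\rceil$ shows that $\sigma_{j+1}\le2^{\sigma_j^{1/\gamma}+1}$ for large $j$. For $b_j=\sigma_j^{2/\gamma}$ this gives
\[
b_{j+1}\le2^{(2/\gamma)(\sqrt{b_j}+1)}\le e^{b_j}\qquad\text{for large }j.
\]
Thus $\log^*\sigma_j\le\log^*b_j\le j+C$ for an almost surely finite $C$. Since $n<\sigma_{\cT_n+1}$, we conclude that $\log^*n\le\cT_n+1+C$.
\end{proof}

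\begin{proof}[Proof of Theorem~\ref{th:zero}]
Suppose that a procedure without resets is consistent on all admissible instances. We choose $T_1,T_2,\dots$ recursively.

Given $T_1,\dots,T_{q-1}$, let $K_{q,v}$ be the instance with response $m_{j,1/2}$ during stage $j$ for each $j<q$, and response $m_{q,v}$ after round $T_{q-1}$. It is realized by a finite deterministic clock followed by an absorbing label. By Lemma~\ref{lm:adm} it is admissible with target $\psi_q(v)$. By Lemma~\ref{lm:visit} and consistency, we can choose $T_q>T_{q-1}$ so that, on $K_{q,1/2}$, the event
\[
H_q=\{\text{stage $q$ contains a $q$-visit}\}\cap\{|\hat\psi_{T_q}-\psi_q(1/2)|\le1/4\}
\]
has probability at least $1-2^{-q-1}$. For $j\le q$, the instances $K_{j,1/2}$ and $K_{q,1/2}$ generate the same law up to round $T_j$. So $H_1\cap\dots\cap H_q$ has probability at least $1/2$ on $K_{q,1/2}$.

Now consider the ladder of Example~\ref{ex:ladder} with these $T_q$. A $j$-visit in stage $j$ raises the flag with probability one. For observations in $H_1\cap\dots\cap H_q$, the chain is therefore not absorbed by round $T_q$, and their density is the same as on $K_{q,1/2}$. So $H_q$ has probability at least $1/2$ on the ladder. By \eqref{eq:sep}, $\cR_{T_q}\ge1/8$ for every $q$. The ladder is admissible, so this is a contradiction.
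\end{proof}

\section{Proof of Theorem~\ref{th:upper}}

Throughout this section the instance is admissible. We write $\norm{\cdot}_{L^p}$ for the $L^p$ norm of the Euclidean or Frobenius norm.

\subsection{One run}

\begin{proposition}\label{pr:run}
Run \eqref{eq:run} without resets from $\theta_0\in\mathcal B$. Here $\mathcal B$ is a closed ball, possibly random but known at time $0$, that contains the ball of radius $r_1>0$ around $\theta^*$ and lies in the ball of radius $r_2$ around $\theta^*$. Assume that the starting state satisfies $\E V^{\alpha_0}(x_0)\le C_0$. Define the martingale differences
\[
e_k=u_{\theta_{k-1}}(x_k)-g_{\theta_{k-1}}(x_{k-1}).
\]
Then $\norm{e_k}_{L^8}\le C$, and for $0\le s<t$ and $k,N\ge1$:
\begin{enumerate}
\item[(a)] $\norm{\theta_k-\theta^*}_{L^8}\le C\sqrt{\eta_k}$;
\item[(b)] $\norm{\sum_{k=s+1}^t(\theta_k-\theta^*+A^{-1}e_k)}_{L^2}\le C(t^{a/2}+\sum_{k=s+1}^tk^{-a})$;
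\item[(c)] $\norm{\sum_{k=s+1}^t(e_ke_k^\top-S)}_{L^2}\le C(\sqrt{t-s}+\sum_{k=s+1}^tk^{-a/2})$;
\item[(d)] $\E\norm{\hat\Sigma^{\rm BM}_N-\Sigma}\le CN^{-(1-a)/4}$ for the batch starts $a_i=\lfloor i^{2/(1-a)}\rfloor$.
\end{enumerate}
The constant $C$ depends only on the instance and on $a,\eta,r_1,r_2,C_0$.
\end{proposition}

\begin{proof}
Translate so that $\theta^*=0$. Write $H_k=\nabla F(\theta_{k-1},x_k)$, let $\tilde H_k$ be its clipped version, and put $V_k=V(x_k)$. We have $\norm{H_k}\le CV_k$ and
\begin{equation}\label{eq:clip}
\norm{H_k-\tilde H_k}\le\eta_k^{3/2}\norm{H_k}^3\le C\eta_k^{3/2}V_k^3,\qquad
\norm{\theta_k-\theta_{k-1}}\le\min\{\eta_k^{1/4},C\eta_kV_k\}.
\end{equation}
Lemma~\ref{lm:V} gives $\norm{V_k}_{L^8}\le C$, and hence the bound on $e_k$. By Lemma~\ref{lm:poisson},
\begin{equation}\label{eq:dec}
H_k=h(\theta_{k-1})+e_k+g_{\theta_{k-1}}(x_{k-1})-g_{\theta_{k-1}}(x_k).
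\end{equation}

\medskip\noindent\textbf{Proof of (a).} Put $s_k=\norm{\theta_k}_{L^8}\le r_2$. Let $\Xi(\theta,x)=8\norm\theta^6\theta^\top g_\theta(x)$ and $\xi_k=\E\,\Xi(\theta_k,x_k)$, so that $|\xi_k|\le Cs_k^7$. The projection does not increase the distance to $0$, so Taylor's formula gives
\[
\norm{\theta_k}^8\le\norm{\theta_{k-1}}^8-8\eta_k\norm{\theta_{k-1}}^6\theta_{k-1}^\top\tilde H_k+C\big(\eta_k^2\norm{\theta_{k-1}}^6V_k^2+\eta_k^8V_k^8\big).
\]
Replacing $\tilde H_k$ by $H_k$ costs at most $C\eta_k^{5/2}\norm{\theta_{k-1}}^5V_k^3$, by \eqref{eq:clip} and $\norm{\theta_{k-1}}\le r_2$. By \eqref{eq:clip} and Lemma~\ref{lm:poisson},
\[
|\Xi(\theta_k,x_k)-\Xi(\theta_{k-1},x_k)|\le C\big(\eta_k\norm{\theta_{k-1}}^6V_k^2+\eta_k^7V_k^8\big).
\]
Insert \eqref{eq:dec}, use $\theta^\top h(\theta)\ge\mu\norm\theta^2$, and take expectations. H\"older's inequality yields
\[
s_k^8-\eta_k\xi_k\le(1-8\mu\eta_k)s_{k-1}^8-\eta_k\xi_{k-1}+C\big(\eta_k^2s_{k-1}^6+\eta_k^{5/2}s_{k-1}^5+\eta_k^8\big).
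\]
Let $w_k=s_k^8-\eta_k\xi_k$. Young's inequality gives $|w_k-s_k^8|\le s_k^8/2+C\eta_k^8$. Since $\eta_{k-1}-\eta_k\le C\eta_k^2$, it also gives, for $k\ge2$,
\[
w_k\le w_{k-1}-4\mu\eta_ks_{k-1}^8+C\eta_k^5\le(1-2\mu\eta_k)w_{k-1}+C\eta_k^5.
\]
As $\eta_{k-1}^4/\eta_k^4=1+o(\eta_k)$, induction shows that $w_k\le C\eta_k^4$. Hence $s_k^8\le C\eta_k^4$.

\medskip\noindent\textbf{Proof of (b).} Write $g_k=g_{\theta_k}(x_k)$, and define $\zeta_k$ by
\[
(\theta_{k-1}-\theta_k)/\eta_k=A\theta_{k-1}+e_k+g_{k-1}-g_k+\zeta_k.
\]
By \eqref{eq:dec}, $\zeta_k$ is the sum of four terms.
\begin{itemize}
\item The term $h(\theta_{k-1})-A\theta_{k-1}$ has norm at most $C\norm{\theta_{k-1}}^2$. This follows from Assumption~\ref{as:lin} near $0$, and from boundedness elsewhere in $\mathcal B$.
\item The term $g_{\theta_k}(x_k)-g_{\theta_{k-1}}(x_k)$ has norm at most $C\eta_kV_k^2$.
\item The clipping error has norm at most $C\eta_k^{3/2}V_k^3$.
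\item The projection correction, divided by $\eta_k$, has norm at most $\norm{H_k}$. It vanishes unless $\norm{\theta_{k-1}}+\eta_k\norm{H_k}\ge r_1$. So its norm is at most $CV_k(\norm{\theta_{k-1}}^2+\eta_k^2V_k^2)$.
\end{itemize}
By (a), $\norm{\zeta_k}_{L^2}\le C\eta_k$. Summation by parts and (a) give
\[
\Big\lVert\sum_{k=s+1}^t\frac{\theta_{k-1}-\theta_k}{\eta_k}\Big\rVert_{L^2}\le Ct^{a/2}+C\sum_{k\le t}k^{a-1}k^{-a/2}\le Ct^{a/2}.
\]
The terms $g_{k-1}-g_k$ telescope, and replacing $\sum\theta_{k-1}$ by $\sum\theta_k$ costs $O(1)$. This proves (b).

\medskip\noindent\textbf{Proof of (c).} The conditional covariance of $e_k$ is $\Gamma_{\theta_{k-1}}(x_{k-1})$. Let $\hat\Gamma=\sum_{j\ge0}(P_0^j\Gamma_0-S)$, so that $\hat\Gamma-P_0\hat\Gamma=\Gamma_0-S$ and $\norm{\hat\Gamma}\le CV^2$. Then
\begin{align*}
e_ke_k^\top-S={}&\big[e_ke_k^\top-\Gamma_{\theta_{k-1}}(x_{k-1})+\hat\Gamma(x_k)-P_{\theta_{k-1}}\hat\Gamma(x_{k-1})\big]+\big[\hat\Gamma(x_{k-1})-\hat\Gamma(x_k)\big]\\
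&+\big[\Gamma_{\theta_{k-1}}-\Gamma_0+(P_{\theta_{k-1}}-P_0)\hat\Gamma\big](x_{k-1}).
\end{align*}
The first bracket is a martingale difference bounded in $L^2$, and the second telescopes. The third has norm at most $C\norm{\theta_{k-1}}V_{k-1}^2$, which is $O(\sqrt{\eta_k})$ in $L^2$.

\medskip\noindent\textbf{Proof of (d).} Let $\ell=N^{(1+a)/2}$. The choice of batch starts gives $t_i\asymp i$, $l_i\le Ci^{(1+a)/2}$ and $\sum_{i\le N}l_i\asymp N\ell$. Put $M_i=\sum_{k=t_i}^ie_k$. Burkholder's inequality gives $\norm{M_i}_{L^4}\le C\sqrt\ell$ for $i\le N$. By (b), $\norm{\bar\theta_N}_{L^2}\le CN^{-1/2}$, and so
\[
\norm{Y_i+A^{-1}M_i}_{L^2}\le C\big(i^{a/2}+l_ii^{-a}+l_iN^{-1/2}\big)\le CN^{a/2}.
\]
Replacing every $Y_i$ by $-A^{-1}M_i$ thus changes \eqref{eq:bm} in $L^1$ by at most $C(N^{a/2}\sqrt\ell+N^a)/\ell\le CN^{-(1-a)/4}$.

Next, with $M_k'=M_k-e_k$,
\[
\sum_{i\le N}(M_iM_i^\top-l_iS)=\sum_{i\le N}\sum_{k=t_i}^i(e_ke_k^\top-S)+\sum_{k\le N}c_k\big(M_k'e_k^\top+e_kM_k'^\top\big).
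\]
Here $c_k\le C\ell$ counts the indices $i\le N$ with $t_i\le k\le i$. By (c), the first term is $O(N^{3/2})$ in $L^2$. The second is a sum of martingale differences of size $O(\ell^{3/2})$ in $L^2$, so it is $O(\sqrt N\ell^{3/2})$. Dividing by $N\ell$ leaves $O(N^{-a/2}+N^{-(1-a)/4})$, which is $O(N^{-(1-a)/4})$.
\end{proof}

\subsection{The search phase}

\begin{lemma}\label{lm:search}
For all large $j$ there is an event $\mathsf G_j$, determined by the end of the $j$th search phase, on which $\norm{z_j-\theta^*}\le1/2$, and such that
\[
\PP(\mathsf G_j^c)\le C\exp(-\tau_j^{1/4}/2),\qquad \E[V^{\alpha_0}(x^{(j)})\mid\mathsf G_j]\le C.
\]
Here $x^{(j)}$ is the state at the end of that phase, and $C$ does not depend on $j$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lm:poisson} on the ball $\mathcal K$ of radius $\norm{\theta^*}+1$ around the origin. The search begins with the $Q=O(\log^d\tau_j)$ lattice points in $\mathcal K$. Let $\mathsf G_j$ be the event that one of them is accepted and lies within $1/2$ of $\theta^*$. For large $j$ we have $QB^2+B\le\lfloor\tau_j^{3/4}\rfloor$.

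\medskip\noindent\textbf{One point.} Fix $\vartheta\in\mathcal K$. Call a block \emph{faulty} if its average gradient differs from $h(\vartheta)$ by more than $\epsilon$. Consider a block started from $x$ and ending in $x_B$. By \eqref{eq:dec} with constant parameter, the mean squared error of its average is at most $CV(x)^2/B$. By Lemma~\ref{lm:poisson}, $\norm{V(x_B)}_{L^2}\le C\rho^{B/2}V(x)+C$. The Cauchy--Schwarz and Chebyshev inequalities give
\[
\E_x[V(x_B)\one_{\rm faulty}]\le\big(C\rho^{B/2}V(x)+C\big)\min\Big\{1,\frac{CV(x)}{\epsilon\sqrt B}\Big\}\le\delta_jV(x),
\]
where $\delta_j=C(\rho^{B/2}+\epsilon^{-1}B^{-1/2})\to0$. Also $\E_xV(x_B)\le C_1V(x)$ for some $C_1\ge1$.

Apply these two bounds block by block, starting from the last, and use $V\ge1$. Any specified set of at least $B/2$ blocks is entirely faulty with probability at most $\delta_j^{B/2}C_1^BV(x)$. There are at most $2^B$ such sets. So for large $j$, the probability of at least $B/2$ faulty blocks is at most $e^{-B}V(x)$.

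\medskip\noindent\textbf{All points.} Couple the search with one that goes through all $Q$ points and ignores acceptances. Both start from $x_0$, because of the reset. For large $j$, $P_\vartheta^{B^2}V^{\alpha_0}\le V^{\alpha_0}/2+C$ for all $\vartheta\in\mathcal K$. So in the second search $\E V^{\alpha_0}\le C$ at the start and at the end of each point. With probability at least $1-CQe^{-B}$, each of the $Q$ points therefore has fewer than $B/2$ faulty blocks.

On that event, a point with $\norm{h(\vartheta)}\le\sqrt\epsilon-\epsilon$ passes the test. The lattice point nearest to $\theta^*$ is such a point for large $j$, because $h$ is Lipschitz. Moreover, any of the $Q$ points that passes has $\norm{h(\vartheta)}\le2\sqrt\epsilon$, and so $\norm{\vartheta-\theta^*}\le2\sqrt\epsilon/\mu\le1/2$. Thus $\mathsf G_j$ holds, which proves the first bound.

Summing over the $Q$ possible acceptance times shows that $\E[V^{\alpha_0}\one_{\mathsf G_j}]\le CQ$ at the moment of acceptance. The accepted point is then held for at least $B$ more rounds. Lemma~\ref{lm:poisson} gives $\E[V^{\alpha_0}(x^{(j)})\one_{\mathsf G_j}]\le C\rho^BQ+C\le C$. Since $\PP(\mathsf G_j)\to1$, the second bound follows.
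\end{proof}

\subsection{Putting the epochs together}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Put $b_j=\tau_j^{1/16}$. Then $b_{j+1}\ge\exp(b_j^2/16)\ge e^{b_j}$ for large $j$. Hence $\log^*\tau_j\ge j-O(1)$, and $\cT_n=\#\{j:\tau_j<n\}\le\log^*n+O(1)$.

By Lemma~\ref{lm:search} and the definition of $\tau_{j+1}$,
\begin{equation}\label{eq:fail}
\PP(\mathsf G_j^c)=O(\tau_{j+1}^{-p})\qquad\text{for every }p.
\end{equation}
Conditionally on $\mathsf G_j$, Proposition~\ref{pr:run} applies to run $j$ with $r_1=1/2$, $r_2=3/2$ and constants that do not depend on $j$. Let $n$ lie in epoch $j$. Since $\tau_{j-1}=o(\tau_j)$ and the search phases are short, the deterministic lengths of runs $j-1$ and $j$ at time $n$ add up to $n(1-o(1))$.

\medskip\noindent\textbf{The covariance estimate.} For large $n$ the longer run, say run $i$, has length at least $n/3$. In particular $\tau_{i+1}\ge n/3$. On $\mathsf G_i$ apply Proposition~\ref{pr:run}(d). On $\mathsf G_i^c$ the iterates still lie in a unit ball, so $\norm{\hat\Sigma_n}\le4n$. By \eqref{eq:fail}, this event contributes $O(n^{-1})$ to the expected error.

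\medskip\noindent\textbf{The average.} We always have $\norm{z_i}\le\tau_i$. So on $\mathsf G_i^c$ the sum of $\theta_k-\theta^*$ over run $i$ is $O(\tau_{i+1}^2)$, and by \eqref{eq:fail} this contributes $O(1)$ in $L^2$. Set $\tilde e_k=e_k\one_{\mathsf G_i}$ in the rounds of run $i\in\{j-1,j\}$ up to time $n$, and $\tilde e_k=0$ in all other rounds. These are martingale differences, because $\mathsf G_i$ is determined before run $i$ starts. Proposition~\ref{pr:run}(b) gives
\[
\sum_{\text{runs }j-1,\,j}(\theta_k-\theta^*)=-A^{-1}\sum_k\tilde e_k+O_{L^2}\big(n^{a/2}+n^{1-a}\big),
\]
and the remainder is $o(\sqrt n)$. By Proposition~\ref{pr:run}(c) and \eqref{eq:fail}, $n^{-1}\sum_k\tilde e_k\tilde e_k^\top\to S$ in $L^1$. This yields $n\,\E\norm{\hat\theta_n-\theta^*}^2\to\operatorname{tr}\Sigma$. The $\tilde e_k$ are bounded in $L^4$, so $n^{-1}\E\max_k\norm{\tilde e_k}^2\to0$. The central limit theorem for martingale arrays \citep[Theorem~3.2]{HH}, applied to each linear functional, gives $\sqrt n(\hat\theta_n-\theta^*)\overset{d}{\to}N(0,\Sigma)$.
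\end{proof}

\end{document}
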